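\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,mathtools,bm,fullpage}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{claim}[theorem]{Claim}

\newcommand{\eps}{\epsilon}
\newcommand{\cA}{\mathcal A}
\newcommand{\cB}{\mathcal B}
\newcommand{\cC}{\mathcal C}
\newcommand{\cD}{\mathcal D}
\newcommand{\cH}{\mathcal H}
\newcommand{\cL}{\mathcal L}
\newcommand{\cN}{\mathcal N}
\newcommand{\cU}{\mathcal U}
\newcommand{\cW}{\mathcal W}
\newcommand{\F}{\mathbb F}
\newcommand{\R}{\mathbb R}
\newcommand{\sd}{\mathbin{\triangle}}
\newcommand{\set}[1]{\{#1\}}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\Ex}{\mathbb E}
\DeclareMathOperator{\ldim}{Ldim}
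\DeclareMathOperator{\VCdim}{VCdim}
\DeclareMathOperator{\lev}{lev}
\DeclareMathOperator{\iso}{iso}
\DeclareMathOperator{\Max}{Max}
\DeclareMathOperator{\Top}{Top}
\DeclareMathOperator{\Wit}{Wit}
\DeclareMathOperator{\Mix}{Mix}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\KL}{KL}

\begin{document}

\title{The Optimal Exponent of List-Replicability for Agnostic Learners}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Blondal, Gao, Hatami, and Hatami (COLT 2025) and, independently, Hopkins and Moran (2025) proved that a binary class has an agnostic list-replicable learner, with list size depending on the excess error $\eps$, exactly when its Littlestone dimension $d$ is finite. The first proof gives lists of size exponential in $1/\eps$. The second gives a polynomial in $1/\eps$ whose degree grows with the VC dimension.

We show that the degree need not depend on the class. Lists of size $O_d(\eps^{-2}\log^9(1/\eps))$ suffice for every class of Littlestone dimension $d$. The exponent $2$ is optimal, since hyperplanes in characteristic two form a class of Littlestone dimension $d$ that requires lists of size $\Omega_d(\eps^{-2d/(d+1)})$. We also show that every infinite class requires lists of size at least $1/(4\eps)$.

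As a consequence, every Littlestone class has agnostic stability parameter at least $\eps^{2+o(1)}$ and can be learned replicably with $(2+o(1))\log_2(1/\eps)$ shared random bits. In neither statement can $2$ be replaced by a smaller absolute constant.
\end{abstract}

\section{Introduction}

We work in the agnostic PAC model of binary classification~\cite{SB14}. A \emph{learning rule} $\bm\cA$ receives independent examples from an unknown distribution $\cD$ on $X\times\set{0,1}$ and returns a hypothesis in $\set{0,1}^X$. For a hypothesis $h$ and a nonempty class $\cH\subseteq\set{0,1}^X$, write
\[
\cL_\cD(h)\coloneqq\Pr_{(\bm x,\bm y)\sim\cD}[h(\bm x)\ne\bm y]
\qquad\text{and}\qquad
\cL_\cD(\cH)\coloneqq\inf_{h\in\cH}\cL_\cD(h).
\]
We call $h$ \emph{$\eps$-optimal} for $\cD$ if $\cL_\cD(h)\le\cL_\cD(\cH)+\eps$. Rules may be randomized, and their outputs need not belong to $\cH$. To avoid questions of measurability, we take $X$ to be countable.

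\paragraph{Stability and list-replicability.}
Global stability, due to Bun, Livni, and Moran~\cite{BLM20}, asks that one accurate hypothesis be returned with noticeable probability. List-replicability~\cite{CMY23,DPVV23} asks that a short list of accurate hypotheses account for almost all runs of the learner.

\begin{definition}[Agnostic list size and stability]
Let $L_\cH(\eps)$ be the least $L$ with the following property, or $\infty$ if there is none. For every $\delta>0$ there are a rule $\bm\cA$ and a sample size $N$ such that every distribution $\cD$ has $\eps$-optimal hypotheses $h_1,\dots,h_L$ with
\[
\Pr_{\bm S\sim\cD^N}[\bm\cA(\bm S)\in\set{h_1,\dots,h_L}]\ge1-\delta .
\]
Let $\rho_\cH(\eps)$ be the supremum of all $\rho$ for which there are $\bm\cA$ and $N$ such that every $\cD$ has an $\eps$-optimal $h$ with $\Pr_{\bm S\sim\cD^N}[\bm\cA(\bm S)=h]\ge\rho$.
\end{definition}

The equivalence of the two notions~\cite{CMY23,BGHH25} gives
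\begin{equation}\label{eq:equiv}
\frac1{L_\cH(\eps)}\le\rho_\cH(\eps)\le\frac1{L_\cH(4\eps)} ,
\end{equation}
so we state our results for lists.

\paragraph{Dependence on the excess error.}
Chase, Chornomaz, Moran, and Yehudayoff~\cite{CCMY24} showed that $L_\cH(\eps)$ stays bounded as $\eps\to0$ only when $\cH$ is finite. They asked for which classes it is finite at each $\eps$. The main theorem of Blondal, Gao, Hatami, and Hatami, found independently by Hopkins and Moran, gives the answer.

\begin{theorem}[\cite{BGHH25,HM25}]\label{thm:old}
We have $L_\cH(\eps)<\infty$ for all $\eps>0$ if and only if $\ldim(\cH)<\infty$.
\end{theorem}

Both proofs of the upper bound reduce to the realizable case. The learner of~\cite{BGHH25} succeeds when its whole sample happens to be labeled by one good hypothesis, and the resulting list is exponentially long in $1/\eps$. Hopkins and Moran~\cite[Theorem~6.1]{HM25} run a realizable learner on all labelings of a sample and obtain
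\begin{equation}\label{eq:HM}
L_\cH(\eps)\le 2^{\operatorname{poly}(\ldim(\cH))}\,(1/\eps)^{O(\VCdim(\cH))}.
\end{equation}
To our knowledge, \eqref{eq:HM} is the best previous dependence on $\eps$. More recent bounds on list size, such as those in~\cite{BHHLT26,Zha26}, concern realizable distributions.

Our main theorem replaces the exponent in~\eqref{eq:HM} by an absolute constant and determines the best such constant.

\begin{theorem}[Main Theorem]\label{thm:main}
For every $d\ge1$ there are constants $C_d,c_d>0$ such that the following hold.
\begin{itemize}
\item[(i)] Every class $\cH$ with $\ldim(\cH)\le d$ satisfies
\[
L_\cH(\eps)\le C_d\,\eps^{-2}\ln^9(2/\eps)\qquad\text{for all }\eps\in(0,1).
\]
The bound is attained by deterministic rules.
\item[(ii)] There is a class $\cH_d$ with $\VCdim(\cH_d)=\ldim(\cH_d)=d$ and
\[
L_{\cH_d}(\eps)\ge c_d\,\eps^{-2+\frac2{d+1}}\qquad\text{for all }\eps\in(0,1).
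\]
\end{itemize}
\end{theorem}

Together with~\eqref{eq:equiv}, the two parts give
\[
\sup_{\ldim(\cH)<\infty}\ \limsup_{\eps\to0}\frac{\ln L_\cH(\eps)}{\ln(1/\eps)}
=\sup_{\ldim(\cH)<\infty}\ \limsup_{\eps\to0}\frac{\ln (1/\rho_\cH(\eps))}{\ln(1/\eps)}=2 .
\]
The method behind (ii) also makes the impossibility theorem of~\cite{CCMY24} quantitative.

\begin{theorem}\label{thm:infinite}
Every infinite class $\cH$ satisfies $L_\cH(\eps)\ge\frac1{4\eps}$.
\end{theorem}

There are thus three regimes as $\eps\to0$. The list size is bounded for finite classes, lies between $\Omega(\eps^{-1})$ and $\eps^{-2-o(1)}$ for infinite Littlestone classes, and is infinite for all other classes.

Our improvement concerns the dependence of the list size on $\eps$. The constant $C_d$ that we obtain is much larger than the factor $2^{\operatorname{poly}(d)}$ in~\eqref{eq:HM}, and, unlike~\cite{HM25}, we do not prove a polynomial bound on the sample size. For a fixed $d$, we leave open where the worst exponent lies between $2-\frac2{d+1}$ and $2$.

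\paragraph{Relation to shared randomness.}
The \emph{certificate complexity} of a learning task is the number of shared random bits needed for two independent runs to agree with probability above $1/2$. By~\cite[Theorem~1.1]{HM25}, it is within one bit of $\log_2(1/\eta)$, where $\eta$ is the best agreement probability of a deterministic learner. The bound in~\cite{HM25} for agnostic learning is $\operatorname{poly}(d)+O(\VCdim(\cH)\log(1/\eps))$ bits. A deterministic learner with list size $L$ has agreement probability at least $(1-\delta)^2/L$, so Theorem~\ref{thm:main}~(i) gives
\[
2\log_2(1/\eps)+9\log_2\log_2(2/\eps)+O_d(1)
\]
bits. Conversely, a learner with agreement probability $\eta$ has an output of probability at least $\eta$, and this output is accurate once the failure probability is below $\eta$. By~\eqref{eq:equiv} and Theorem~\ref{thm:main}~(ii), the leading constant $2$ is therefore optimal.

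\paragraph{Sources of the techniques.}
Our starting point is to enlarge $\cH$ by locally realizable hypotheses, arrange them in levels, and reward high levels in the score. This is the approach of Moran and Yan~\cite{MY26} to private learning, which has roots in~\cite{GGKM21,MM22}. Lemma~\ref{lem:levels} is a variant of their rank construction, and we do not claim it as new. Continuous encodings of small metric entropy were used to bound the realizable list size of finite classes; see Zhang~\cite{Zha26} and the references there. Those bounds grow with $|X|$ and $|\cH|$, and most of our work goes into avoiding such a dependence. We also use the multiplicative weights argument of Hardt and Rothblum~\cite{HR10} and the exponential shifts of Miller, Peng, and Xu~\cite{MPX13}. The lower bounds combine the topological argument of~\cite{CCMY24} with the eigenvalue method of discrepancy theory~\cite{Mat99}.

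\subsection{Preliminaries: Dimensions, Nets, and Three Standard Tools}

The \emph{Littlestone dimension} $\ldim(\cH)$ is the largest depth of a complete binary tree, with internal nodes labeled by points and the two edges below each node labeled $0$ and $1$, in which every root-to-leaf path is consistent with a member of $\cH$. It equals the optimal mistake bound in realizable online learning, and it is at least $\VCdim(\cH)$~\cite{SB14}. We set $\ldim(\emptyset)=-1$.

The \emph{dual class} consists of the functions $h\mapsto h(x)$, for $x\in X$. Its Littlestone dimension is bounded by a function of $\ldim(\cH)$; this follows from~\cite[Theorem~3]{ALMM19}, and \cite{HL26} gives a sharper bound. Its VC dimension is less than $2^{\VCdim(\cH)+1}$~\cite{Ass83}.

A class of VC dimension $v$ has at most $(m+1)^v$ restrictions to any $m$ points. The disagreement sets $h\sd f\coloneqq\set{x:h(x)\ne f(x)}$ of its members form a class of VC dimension $O(v)$. Hence losses and measures of disagreement sets converge uniformly, at a rate that depends only on $v$~\cite{SB14}. Moreover, for every distribution and every $t\in(0,1/2]$, some set of $O(vt^{-1}\ln(1/t))$ points meets every disagreement set of measure at least $t$~\cite{HW87}. Such a set is called a \emph{$t$-net}.

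We need three further results. The first is the smoothness of $\ell_q$ for $q\ge2$~\cite{BCL94}:
\begin{equation}\label{eq:BCL}
\norm{y+v}_q^2+\norm{y-v}_q^2\le2\norm y_q^2+2(q-1)\norm v_q^2 .
\end{equation}

\begin{lemma}[Lov\'asz Local Lemma, see~\cite{AS16}]\label{lem:LLL}
Consider finitely many events, each of probability at most $\frac1{4M}$, and each mutually independent of all but at most $M-1$ of the others. With positive probability, none of them occurs.
\end{lemma}

\begin{theorem}[Local Borsuk--Ulam, {\cite[Theorem~A]{CCMY24}}]\label{thm:BU}
If finitely many open sets cover the $m$-dimensional sphere and none contains an antipodal pair, then some point lies in at least $(m+3)/2$ of them.
\end{theorem}

A norm without a subscript is the supremum norm, and distances and diameters refer to this norm. Inequalities between vectors and the positive part $x_+$ are coordinatewise. We write $[k]=\set{1,\dots,k}$.

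\section{Levels, witnesses, and rigid distributions}\label{sec:levels}

Sections~\ref{sec:levels}--\ref{sec:upper} prove Theorem~\ref{thm:main}~(i). Until the final step, $X$ is finite and $\ldim(\cH)\le d$. \emph{All implicit constants, including those in exponents, depend only on $d$.} Since the list size is monotone in $\eps$, we assume that $\eps$ is small in terms of $d$.

Here is an outline, ignoring logarithmic factors. After we enlarge the class and reward high levels, each distribution has only $\eps^{-O(1)}$ nearly best hypotheses. We want to break ties among them using noise that is fixed in advance. We run $k\approx\eps^{-2}$ copies of a noisy selection, each of which answers only when it has a clear winner. On nearby distributions, a copy that answers always gives the same answer, so the list has size at most $k$.

The difficulty is to ensure that some copy answers for every distribution. A union bound would depend on $|X|$. Instead, we attach to each distribution a chain of sets of hypotheses and split the chain into about $1/\eps$ layers according to a rank. Section~\ref{sec:smoothing} assigns to each layer a position in a space whose balls of constant radius have metric entropy about $1/\eps$, even at a fine scale. We index the noise by these positions and fix it one layer at a time with the local lemma. Each of the $1/\eps$ layers costs about $1/\eps$ copies.

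\begin{lemma}[Levels, cf.~\cite{MY26}]\label{lem:levels}
Let $\cC$ be a nonempty class on a finite domain with $\ldim(\cC)\le e$, and let $p>e$ be an integer. There are a class $\widehat\cC\supseteq\cC$ and a function $\lev:\widehat\cC\to\set{0,\dots,e}$ such that:
\begin{itemize}
\item[(a)] On any set of at most $p$ points, each member of $\widehat\cC$ agrees with a member of $\cC$. In particular, $\ldim(\widehat\cC)\le e$.
\item[(b)] If $V\subseteq\widehat\cC$ consists of more than $(p+1)^e$ functions of the same level, then some function of higher level agrees with them wherever they are unanimous.
\end{itemize}
\end{lemma}

\begin{proof}
For a class $V$, let $V'$ consist of the functions $f$ such that, on every set of at most $p$ points, at least two members of $V$ agree with $f$. This operation is monotone under inclusion. If $0\le\ldim(V)=j\le e$, then $\ldim(V')<j$. Indeed, in a tree of depth $j$ shattered by $V'$, each path is consistent with two members of $V$. Appending a point where they differ would give a tree of depth $j+1$ shattered by $V$.

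Put $\cC_0=\cC$ and $\cC_{i+1}=\cC_i'$, so that $\cC_{e+1}=\emptyset$. Let $\widehat\cC=\bigcup_i\cC_i$ and $\lev(f)=\max\set{i:f\in\cC_i}$. Property (a) follows by induction on $i$.

For (b), we show by induction on $j$ that $\ldim(V)\le j$ and $|V|>(p+1)^j$ imply $V'\ne\emptyset$. The case $j=0$ is vacuous. For $j\ge1$, choose a label $f(x)$ at each point so that $V_x=\set{v\in V:v(x)\ne f(x)}$ has Littlestone dimension at most $j-1$. If some $|V_x|>(p+1)^{j-1}$, then $V'\supseteq V_x'\ne\emptyset$. Otherwise, on any set of at most $p$ points, at least $|V|-p(p+1)^{j-1}>1$ members agree with $f$, so $f\in V'$.

If $V$ is as in (b) and has level $i$, then any member of $V'\subseteq\cC_{i+1}$ is as required.
\end{proof}

We apply this lemma to both the hypotheses and the points.

\begin{proposition}[Completion]\label{prop:completion}
There are an integer $c=c(d)\ge1$, a class $\Gamma$ with $\cH\subseteq\Gamma\subseteq\set{0,1}^X$, a set $Z\subseteq\set{0,1}^\Gamma$ containing the dual class of $\Gamma$, and levels in $\set{0,\dots,c}$ for the members of $\Gamma$ and $Z$, with the following properties. Call the members of $Z$ points, and write $h(z)$ for $z(h)$.
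\begin{itemize}
\item[(a)] Both $\Gamma$, as a class on $Z$, and $Z$, as a class on $\Gamma$, have VC dimension at most $c$.
\item[(b)] If more than $c$ hypotheses of the same level agree on $P\subseteq Z$, then a hypothesis of higher level agrees with them on $P$. The same holds with points and hypotheses exchanged.
\end{itemize}
\end{proposition}

\begin{proof}
Obtain $\Gamma$ from $\cH$ by Lemma~\ref{lem:levels} with $p=d+1$, and put $c_0=(d+2)^d$. The dual class of $\Gamma$ has Littlestone dimension at most some $d^*=d^*(d)$. Obtain $Z$ from it by Lemma~\ref{lem:levels} with $p=\max\set{d^*+1,c_0+2}$. For large enough $c$, this gives (a) and the statement in (b) about points.

Now take a set $V$ of $c_0+1$ hypotheses of the same level that agree on $P$. Some $f$ of higher level agrees with them at every $x\in X$ where they are unanimous. On the $c_0+2$ hypotheses in $V\cup\set f$, each $z\in P$ takes the same values as some $x\in X$. Hence $f$ agrees with $V$ on $P$.
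\end{proof}

We regard distributions on $X$ as distributions on $Z$ through the natural map $X\to Z$.

For a set or tuple $P$ of points, a hypothesis is \emph{$P$-maximal} if no hypothesis of higher level agrees with it on $P$. Let $\Max(P)\subseteq\Gamma$ be the set of these hypotheses. For $Q\subseteq\Gamma$, define $\Max(Q)\subseteq Z$ symmetrically. By Proposition~\ref{prop:completion}, each restriction that occurs is shared by at least one and at most $c$ maximal elements. Therefore
\begin{equation}\label{eq:max}
|\Max(P)|\le c(|P|+1)^c\qquad\text{and}\qquad|\Max(Q)|\le c(|Q|+1)^c .
\end{equation}
For a distribution $\nu$ on $Z$, define the \emph{isolation} of $h\in\Gamma$ by
\[
\iso_\nu(h)\coloneqq\min\set{\nu(h\sd f):f\in\Gamma,\ \lev(f)>\lev(h)},
\]
where an empty minimum is $1$. This is a concave function of $\nu$. If $P$ is a $t$-net for $\nu$, then
\begin{equation}\label{eq:net}
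\set{h:\iso_\nu(h)\ge t}\subseteq\Max(P).
\end{equation}

The next lemma is the source of our counting bounds that are independent of $|Z|$.

\begin{definition}[Rigidity]
A \emph{promotion} is a map $\kappa:Z\to Z$ such that $\lev(\kappa(z))>\lev(z)$ whenever $\kappa(z)\ne z$. Write $\kappa\nu$ for the image of a distribution $\nu$ under $\kappa$. For $S\subseteq\Gamma$ and $B\ge1$, we call $\nu$ \emph{$(S,B)$-rigid} if, for every promotion with $\alpha\coloneqq\nu\set{z:\kappa(z)\ne z}>0$, some $h\in S$ satisfies
\[
\iso_{\kappa\nu}(h)\le\iso_\nu(h)-\alpha/B .
\]
\end{definition}

\begin{lemma}[Locating rigid distributions]\label{lem:rigid}
Let $B\ge1$ and $\xi\in(0,1/2]$. There is an integer $N=O(B\ln(1/\xi))$, depending only on $d,B,\xi$, such that for every $S\subseteq\Gamma$ there is a family of at most $((|S|+1)N)^{O(N)}$ subsets of $Z$ with the following properties. Each set has size at most $c(2N+1)^c$, and every $(S,B)$-rigid distribution gives mass at least $1-\xi$ to one of the sets.
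\end{lemma}

\begin{proof}
For $Q\subseteq\Gamma$, let $\kappa_Q$ be a promotion that fixes $\Max(Q)$ and sends every other point to a $Q$-maximal point agreeing with it on $Q$. Put $\phi_Q(z)=0$ for $z\in\Max(Q)$, and otherwise put
\[
\phi_Q(z)=c\cdot\lev(\kappa_Q(z))+|\set{z'\in\Max(Q):z'\text{ agrees with }z\text{ on }Q}| .
\]
In the latter case $1\le\phi_Q(z)\le b\coloneqq c(c+1)$. When $Q$ grows, maximal points stay maximal, and the set of points that agree with $z$ on $Q$ shrinks. Either the highest level in this set drops, or its members of highest level form a subset of the previous ones. Thus $\phi_Q(z)$ never increases. It drops by at least $1$ if we add a hypothesis on which $z$ and $\kappa_Q(z)$ differ.

Fix a rigid $\nu$ and start with $Q=\emptyset$. Suppose that $\alpha=\nu(Z\setminus\Max(Q))>0$. Rigidity gives $h\in S$ and $f$ of higher level with
\[
(\kappa_Q\nu)(h\sd f)=\iso_{\kappa_Q\nu}(h)\le\iso_\nu(h)-\alpha/B\le\nu(h\sd f)-\alpha/B .
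\]
Since $\kappa_Q\nu$ is supported on $\Max(Q)$, we may take $f$ to be the first hypothesis, in a fixed order, that has level above $\lev(h)$ and the given restriction to $\Max(Q)$. By the displayed inequality, the points $z$ that differ from $\kappa_Q(z)$ on $h$ or $f$ have mass at least $\alpha/B\ge\Ex_\nu[\phi_Q]/(bB)$. Adding $h$ and $f$ to $Q$ therefore multiplies $\Ex_\nu[\phi_Q]$ by at most $1-1/(bB)$.

After at most $N=\lceil bB\ln(b/\xi)\rceil$ steps, $\nu(Z\setminus\Max(Q))\le\Ex_\nu[\phi_Q]\le\xi$. Each step is specified by $h\in S$ and a restriction to $\Max(Q)$. By~\eqref{eq:max}, there are at most $|S|N^{O(1)}$ choices per step. The possible final sets $\Max(Q)$ form the required family.
\end{proof}

\paragraph{Parameters.}
Put $\gamma=\eps/(c+1)$. Fix $n=\Theta(\eps^{-1}\ln(1/\eps))$ such that every distribution on $Z$ has a $(\gamma/4)$-net of size at most $n$, and put
\[
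\lambda=\ln n,\qquad r=cn .
\]
By~\eqref{eq:max} and~\eqref{eq:net}, there is an integer $K$ with $n\le K\le n^{O(1)}$ such that
\begin{equation}\label{eq:K}
|\set{h:\iso_\nu(h)\ge n^{-2}}|\le K\qquad\text{for every }\nu .
\end{equation}
These parameters, and all later ones, are chosen as functions of $d$ and $\eps$ alone.

\begin{definition}[Witnesses and rank]
A \emph{witness} for $T\subseteq\Gamma$ is a tuple $P=(z_1,\dots,z_n)\in Z^n$ with $T\subseteq\Max(P)$. If $T$ has a witness, let $\rank(T)\in\set{0,\dots,r}$ be the maximum of $\sum_i\lev(z_i)$ over its witnesses, and let $\Top(T)$ be the set of witnesses attaining it. For $S\subseteq\Gamma$, let $\Wit(S)$ be the union of $\Top(T)$ over all $T\subseteq S$ that have a witness.
\end{definition}

If $T\subseteq T'$ and $T'$ has a witness, then
\begin{equation}\label{eq:rank}
\rank(T')\le\rank(T),\qquad\text{and equality implies }\Top(T')\subseteq\Top(T).
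\end{equation}

\begin{lemma}\label{lem:witnesses}
If $|S|\le K$, then $|\Wit(S)|\le\exp(O(n\lambda^2))$.
\end{lemma}

\begin{proof}
Let $T\subseteq S$ and $P\in\Top(T)$, and let $\nu$ be the distribution of a uniformly random entry of $P$. A promotion that moves an entry increases the total level, so the promoted tuple is not a witness for $T$. The isolation of some $h\in T$ then drops from at least $1/n$ to $0$. Hence $\nu$ is $(S,n)$-rigid. By Lemma~\ref{lem:rigid} with $\xi=1/(2n)$, all entries of $P$ lie in one of $\exp(O(n\lambda^2))$ sets of size $n^{O(1)}$. Each such set supports $\exp(O(n\lambda))$ tuples.
\end{proof}

\section{A continuous map that lowers metric entropy}\label{sec:smoothing}

For a distribution $\nu$ on $Z$, define $m_\nu\in[0,1]^\Gamma$ by
\[
m_\nu(h)\coloneqq\min\set{1,\ n\cdot\iso_\nu(h)} .
\]
A \emph{marker} is a vector $w\in[0,1]^\Gamma$ with $w\le m_\nu$ for some $\nu$. Since $m_\nu$ is concave in $\nu$, the set $\cW$ of markers is convex. By~\eqref{eq:K}, for every marker $w$ the set
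\[
S(w)\coloneqq\set{h:w(h)\ge1/n}
\]
has at most $K$ elements.

For $P\in Z^n$, let $m_P$ be the indicator of $\Max(P)$. This is the marker $m_\nu$ for the distribution $\nu$ of a random entry of $P$. In particular, $|\Max(P)|\le K$. Let $\Mix(S)$ be the set of convex combinations of at most $K+1$ markers $m_P$ with $P\in\Wit(S)$.

\begin{proposition}\label{prop:smoothing}
There are an integer $M=\exp(O(n\lambda^7))$ and a map $F:\cW\to\cW$ such that:
\begin{itemize}
\item[(a)] $F(w)\ge w-1/4$ for all $w\in\cW$.
\item[(b)] $F$ is uniformly continuous, with a modulus that depends only on $d$ and $\eps$.
\item[(c)] If $|S|\le K$, then $F(\Mix(S))$ is covered by $M$ sets of diameter at most $n^{-2}$.
\end{itemize}
\end{proposition}

We obtain $F$ by iterating a map that halves the scale of a cover at a small cost in its size. Put $\ell=\lceil2\log_2n\rceil$ and $\theta=1/(8\ell)$.

\begin{lemma}[One step]\label{lem:step}
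There is a map $\Psi:\cW\to\cW$ with $\Psi(w)\ge w-2\theta$ that is uniformly continuous, with a modulus depending only on $d$ and $\eps$, and has the following property. If $n^{-2}\le\beta\le\theta/2$ and $\cB\subseteq\cW$ has diameter at most $\beta$, then $\Psi(\cB)$ is covered by $\exp(O(n\lambda^6))$ sets of diameter at most $\beta/2$.
\end{lemma}

\begin{proof}
Put $q=\log_2(2K)$, $A=(c+1)/\theta^2$, and $B=16An$. Then $q=O(\lambda)$, $A=O(\lambda^2)$, and $(2K)^{1/q}=2$. Let $K'=n^{O(1)}$ be the bound on the size of the sets in Lemma~\ref{lem:rigid} for this $B$ and $\xi=n^{-4}$. Put $\tau=n^{-4}/K'$ and $\varphi(s)=(s+\tau)\ln(s+\tau)$. For a distribution $\nu$ on $Z$ and a marker $w$, define
\begin{align*}
R(\nu)&=-\sum_z\lev(z)\nu(z)+\frac1{2\ln(2/\tau)}\sum_z\varphi(\nu(z)),\\
\Phi_w(\nu)&=R(\nu)+A\,\norm{(w-\theta-m_\nu)_+}_q^2 .
\end{align*}
Let $\nu_w$ minimize $\Phi_w$, and set $\Psi(w)=m_{\nu_w}$.

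On $[0,1]$, the derivative $\varphi'$ takes values in an interval of length at most $\ln(2/\tau)$. Hence changing $\nu$ by $\alpha$ in total variation changes the second term of $R$ by at most $\alpha/2$. In particular, any two values of $R$ differ by at most $c+1$. Comparing $\nu_w$ with a distribution $\nu$ for which $w\le m_\nu$ gives
\[
A\norm{(w-\theta-\Psi(w))_+}_q^2\le c+1 .
\]
Thus $\Psi(w)\ge w-2\theta$.

\begin{claim}\label{claim:rigid}
The distribution $\nu_w$ is $(I_w,B)$-rigid, where $I_w=\set{h:w(h)>\theta}$.
\end{claim}

\begin{proof}
Write $\nu=\nu_w$, and let $\kappa$ be a promotion that moves mass $\alpha>0$. The average level rises by at least $\alpha$, so $R(\kappa\nu)\le R(\nu)-\alpha/2$. By minimality, the second term of $\Phi_w$ must rise by at least $\alpha/2$.

The vector inside the norm is supported on $I_w$, and $|I_w|\le K$. Its $\ell_q$ norm is therefore at most $2$, both for $\nu$ and for $\kappa\nu$. This norm rises by at most $2s$, where $s=\max_{h\in I_w}(m_\nu(h)-m_{\kappa\nu}(h))_+$. Hence $\alpha/2\le8As$. So the isolation of some $h\in I_w$ drops by at least $s/n\ge\alpha/B$.
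\end{proof}

\begin{claim}\label{claim:stable}
For all $w,w'\in\cW$,
\[
\sum_z\frac{(\nu_w(z)-\nu_{w'}(z))^2}{\max\set{\nu_w(z),\nu_{w'}(z)}+\tau}=O\big(\lambda^4\norm{w-w'}^2\big).
\]
\end{claim}

\begin{proof}
Write $\nu=\nu_w$, $\nu'=\nu_{w'}$, and $\bar\nu=(\nu+\nu')/2$. Only the at most $2K$ coordinates in $I_w\cup I_{w'}$ contribute to the norms in $\Phi_w$ and $\Phi_{w'}$, so we restrict all vectors to them. Put
\[
x=(w-\theta-m_\nu)_+,\qquad x'=(w'-\theta-m_{\nu'})_+,\qquad y=\frac{x+x'}2,\qquad v=\frac{w-w'}2 .
\]
By concavity, $w-\theta-m_{\bar\nu}\le y+v$ and $w'-\theta-m_{\bar\nu}\le y-v$. Minimality gives $\Phi_w(\nu)+\Phi_{w'}(\nu')\le\Phi_w(\bar\nu)+\Phi_{w'}(\bar\nu)$. Using~\eqref{eq:BCL} and $2\norm y_q^2\le\norm x_q^2+\norm{x'}_q^2$, we obtain
\begin{align*}
R(\nu)+R(\nu')-2R(\bar\nu)&\le A\big(\norm{y+v}_q^2+\norm{y-v}_q^2-\norm x_q^2-\norm{x'}_q^2\big)\\
&\le2Aq\norm v_q^2\le2Aq\norm{w-w'}^2 .
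\end{align*}
On the left, the linear terms cancel. Since $\varphi''(s)=1/(s+\tau)$,
\[
\varphi(s)+\varphi(s')-2\varphi\Big(\frac{s+s'}2\Big)\ge\frac{(s-s')^2}{4(\max\set{s,s'}+\tau)} .
\]
The claim follows because $Aq\ln(2/\tau)=O(\lambda^4)$.
\end{proof}

We next check continuity. For any $\xi\in(0,1/2]$, Claim~\ref{claim:rigid} and Lemma~\ref{lem:rigid} give a set $Y$ with $\nu_w(Y)\ge1-\xi$ whose size is bounded in terms of $d,\eps,\xi$. Then
\[
\norm{\Psi(w)-\Psi(w')}\le n\sum_z(\nu_w(z)-\nu_{w'}(z))_+\le n\Big(\xi+\sqrt{|Y|}\,\norm{\nu_w-\nu_{w'}}_2\Big).
\]
By Claim~\ref{claim:stable}, $\norm{\nu_w-\nu_{w'}}_2=O(\lambda^2\norm{w-w'})$. As $\xi$ is arbitrary, this gives the required modulus.

It remains to cover $\Psi(\cB)$. Fix $w_0\in\cB$. Since $\theta/2\ge1/n$, every $w\in\cB$ has $I_w\subseteq S(w_0)$. Lemma~\ref{lem:rigid} gives a family of $\exp(O(n\lambda^4))$ sets of size at most $K'$ such that each $\nu_w$, $w\in\cB$, has mass at least $1-n^{-4}$ on one of them.

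Fix $w\in\cB$ and such a set $Y$. Let $p$ and $p_0$ be the restrictions of $\nu_w+\tau$ and $\nu_{w_0}+\tau$ to $Y$. For positive vectors on $Y$, write
\[
\KL(p\,\|\,p')=\sum_{z\in Y}\Big(p(z)\ln\frac{p(z)}{p'(z)}-p(z)+p'(z)\Big)\ge0 .
\]
The inequality $\ln t\le(1+\ln t)(1-1/t)$ for $t\ge1$, together with Claim~\ref{claim:stable}, gives
\begin{equation}\label{eq:KL}
\KL(p\,\|\,p_0)\le\sum_Y(p-p_0)\ln\frac p{p_0}\le\big(1+\ln(2/\tau)\big)\sum_Y\frac{(p-p_0)^2}{\max\set{p,p_0}}=O(\lambda^5\beta^2).
\end{equation}

A \emph{test} is a set $g=(h\sd f)\cap Y$ with $h,f\in\Gamma$. There are $n^{O(1)}$ tests. Put $\eta=\beta/8$ and $\chi(a)=\min\set{1,na}$. Starting from $p'=p_0$, repeat the following step for as long as possible. Choose a test $g$ with $|\chi(p(g))-\chi(p'(g))|\ge\eta$, and multiply $p'$ on $g$ by $e^s$, where $s=\pm\eta/4$ has the sign of $p(g)-p'(g)$.

In such a step, $\Delta=|p(g)-p'(g)|$ is at least $\eta/n$. One of $p(g),p'(g)$ is below $1/n$, so $p'(g)\le1/n+\Delta$. Using $e^s-1\le s+s^2$, the change in $\KL(p\,\|\,p')$ is
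\[
-sp(g)+(e^s-1)p'(g)\le-(|s|-s^2)\Delta+\frac{s^2}n\le-\frac{3\eta^2}{16n}+\frac{\eta^2}{16n}=-\frac{\eta^2}{8n} .
\]
By~\eqref{eq:KL}, the process stops after $O(n\lambda^5)$ steps. Each step is specified by a test and a sign. Hence, as $w$ ranges over $\cB$, the final pair $(Y,p')$ takes $\exp(O(n\lambda^6))$ values.

Finally, $|\nu_w(h\sd f)-p((h\sd f)\cap Y)|\le n^{-4}$ for all $h,f$. Also, $\Psi(w)(h)$ is the minimum of $\chi(\nu_w(h\sd f))$ over all $f$ of higher level. So two markers with the same final pair have images at distance at most $2\eta+2n^{-3}\le\beta/2$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:smoothing}]
Let $F$ be the $\ell$-fold iterate of $\Psi$. Properties (a) and (b) follow from Lemma~\ref{lem:step}.

For (c), a vector $w\in\Mix(S)$ has at most $K(K+1)$ nonzero coordinates. Sample from the convex combination that defines it. By Hoeffding's inequality and a union bound, $w$ is within $\theta/4$ of an average of $O(\theta^{-2}\ln K)=O(\lambda^3)$ markers $m_P$ with $P\in\Wit(S)$. By Lemma~\ref{lem:witnesses}, $\Mix(S)$ is therefore covered by $\exp(O(n\lambda^5))$ sets of diameter at most $\theta/2$. Each application of $\Psi$ multiplies the number of sets by $\exp(O(n\lambda^6))$ and replaces a diameter bound $\beta\ge n^{-2}$ by $\max\set{\beta/2,n^{-2}}$. After $\ell=O(\lambda)$ applications, we obtain (c).
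\end{proof}

\section{Theorem~\ref{thm:main}~(i): Nearly quadratic lists from finite Littlestone dimension}\label{sec:upper}

We begin with the tie-breaking step, which is a truncated form of the exponential shifts of~\cite{MPX13}. An \emph{$N$-noise} is a random variable $\min\set{\bm E,\ln(10N)}$, where $\bm E$ is exponential with mean $1$. An index \emph{wins by $s$} if its value exceeds every other value by at least $s$.

\begin{lemma}\label{lem:noise}
Let $(v_i)$ be finitely many real numbers. Call $i$ a \emph{contender} if $v_i\ge\max_jv_j-1-\ln(10N)$, and suppose there are at most $N$ contenders. After independent $N$-noises are added to the $v_i$, some index wins by $1$ with probability at least $1/4$. The winner is a contender, and both this event and the winner depend only on the noises of the contenders.
\end{lemma}

\begin{proof}
The perturbed value of a non-contender is below $\max_jv_j-1$, which gives the last sentence. Consider only the contenders, and first use untruncated noise. For every real $x$, we have $\Pr[\bm E\ge x+1]\ge e^{-1}\Pr[\bm E\ge x]$. Conditioning on the other noises shows that $i$ wins by $1$ with at least $e^{-1}$ times the probability that it is the maximizer. Summing over $i$ gives at least $e^{-1}$. Truncation changes some noise with probability at most $1/10$, and $e^{-1}-1/10>1/4$.
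\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}~(i)]
We construct a selector that takes a distribution as its input. The learner will apply it to the empirical distribution. Put
\[
\omega_1=n^{-2},\qquad\omega_2=\frac1{20(1+\ln(10K))},\qquad k=\lceil Cn^2\lambda^7\rceil,
\]
where $C=C(d)$ is a large constant. Note that $k=O(\eps^{-2}\ln^9(1/\eps))$.

\paragraph{Candidates.}
Let $\cD$ be a distribution on $X\times\set{0,1}$ with marginal $\mu$. For $h\in\Gamma$, define
\[
s_\cD(h)=\gamma\lev(h)-\cL_\cD(h),\qquad
u_\cD(h)=\Big(1-\frac2\gamma\big(\max_{f\in\Gamma}s_\cD(f)-s_\cD(h)\big)\Big)_+ .
\]
Suppose $u_\cD(h)>0$. Comparing the score of $h$ with the scores of the members of $\cH$ shows that $h$ is $\eps$-optimal. Comparing it with that of any $f$ of higher level gives $\mu(h\sd f)\ge\cL_\cD(f)-\cL_\cD(h)>\gamma/2$. Thus, writing $T_t(\cD)=\set{h:\iso_\mu(h)\ge t}$, we have
\begin{equation}\label{eq:support}
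\operatorname{supp}(u_\cD)\subseteq T_{\gamma/2}(\cD).
\end{equation}

\paragraph{Layers and states.}
For $t\in[\gamma/4,\gamma/2]$, the sets $T_t(\cD)$ form a chain. By~\eqref{eq:net}, each has a witness, and so has size at most $K$. In particular, the chain has at most $K+1$ distinct members. By~\eqref{eq:rank}, their rank is nondecreasing in $t$. Hence each \emph{layer}
\[
E_j(\cD)=\set{t\in[\gamma/4,\gamma/2]:\rank(T_t(\cD))=j},\qquad0\le j\le r,
\]
is an interval. Call $j$ \emph{present} for $\cD$ if this interval has positive length. Fix once and for all a tuple $P(T)\in\Top(T)$ for each set $T$ that has a witness. For present $j$, define
\[
w_j(\cD)=\frac1{|E_j(\cD)|}\int_{E_j(\cD)}m_{P(T_t(\cD))}\,dt,\qquad b_j(\cD)=F(w_j(\cD)).
\]
Among the vectors $b_j(\cD)$, as $\cD$ varies, choose a maximal set $\cN_j$ with pairwise distances greater than $\omega_1$. This set is finite, and every $b_j(\cD)$ is within $\omega_1$ of one of its members. We call its members \emph{states}, and treat states of different layers as distinct objects.

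For $i>j$, call $\sigma'\in\cN_i$ a \emph{predecessor} of $\sigma\in\cN_j$ if there is a $\cD$ for which $i$ and $j$ are present, $\norm{b_i(\cD)-\sigma'}\le\omega_1$, and $\norm{b_j(\cD)-\sigma}\le\omega_1$.

\begin{claim}\label{claim:local}
There is $U=\exp(O(n^2\lambda^4))$ such that every state $\sigma\in\cN_j$ has the following properties.
\begin{itemize}
\item[(a)] At most $M$ states of $\cN_j$ lie within distance $1/2$ of $\sigma$.
\item[(b)] It has at most $rM^2$ predecessors.
\item[(c)] There is a set $\cU(\sigma)$ of at most $U$ vectors of the form $u_{\cD'}$ such that $u_\cD$ is within $\omega_2$ of one of them whenever $j$ is present for $\cD$ and $\norm{b_j(\cD)-\sigma}\le\omega_1$.
\end{itemize}
\end{claim}

\begin{proof}
Suppose that $j$ is present for $\cD$ and $\norm{b_j(\cD)-\sigma}\le1/2$. For present $i$, let $T^i$ be the smallest of the sets $T_t(\cD)$ with $t\in E_i(\cD)$. On $T^j$ we have $w_j(\cD)=1$, so $b_j(\cD)\ge3/4$ and $\sigma\ge1/4$ there. Hence $T^i\subseteq T^j\subseteq S(\sigma)$ for every present $i\ge j$. By~\eqref{eq:rank}, all tuples in the definition of $w_i(\cD)$ belong to $\Top(T^i)$. Together with~\eqref{eq:support}, this gives
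\begin{equation}\label{eq:key}
\operatorname{supp}(u_\cD)\subseteq S(\sigma)\qquad\text{and}\qquad b_i(\cD)\in F(\Mix(S(\sigma)))\quad\text{for all present }i\ge j .
\end{equation}

By Proposition~\ref{prop:smoothing}, $F(\Mix(S(\sigma)))$ is covered by $M$ sets of diameter at most $\omega_1$. By~\eqref{eq:key}, these sets contain every state counted in (a), and each contains at most one of them. This proves (a).

Every predecessor is within $\omega_1$ of one of the same $M$ sets. Two predecessors near the same set are within $3\omega_1\le1/2$ of each other. By (a), each set accounts for at most $M$ predecessors in each layer. This proves (b).

For (c), consider all $\cD$ with $\operatorname{supp}(u_\cD)\subseteq S(\sigma)$. By Hoeffding's inequality, the losses of the hypotheses in $S(\sigma)$ are approximated within $\gamma\omega_2/8$ by their empirical losses on some sample of size $O((\gamma\omega_2)^{-2}\ln K)=O(n^2\lambda^3)$. An example has at most $2(K+1)^c$ possible loss patterns on $S(\sigma)$, so there are $\exp(O(n^2\lambda^4))$ such empirical loss vectors. The maximum of $s_\cD$ is attained in $S(\sigma)$. Therefore two distributions with the same approximation have vectors $u_\cD$ within $\omega_2$ of each other. Choose one representative for each approximation.
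\end{proof}

\paragraph{The selector.}
Divide $[\gamma/4,\gamma/2]$ into $k$ consecutive closed intervals $I_1,\dots,I_k$ of equal length. Call $a\in[k]$ \emph{usable} for $\cD$ if $I_a\subseteq E_j(\cD)$ for some $j$. The rank increases across every other interval, so at most $r$ indices are not usable.

We will fix numbers $G_{a,\pi}\in[0,\ln(10M)]$ and $G_{a,\pi,h}\in[0,\ln(10K)]$ for all $a\in[k]$, states $\pi$, and $h\in\Gamma$. Given $a$, a layer $j$, and vectors $b,u\in[0,1]^\Gamma$, consider two contests:
\begin{enumerate}
\item Choose $\pi\in\cN_j$ maximizing $G_{a,\pi}-\norm{b-\pi}/(10\omega_1)$.
\item For this $\pi$, choose $h\in\Gamma$ maximizing $G_{a,\pi,h}+u(h)/(10\omega_2)$.
\end{enumerate}
A usable index $a$, with $I_a\subseteq E_j(\cD)$, is \emph{decisive} for $\cD$ if both contests are won by $1/2$ when $(b,u)=(b_j(\cD),u_\cD)$. The selector returns the hypothesis $h$ chosen by the first decisive index. Since $\max u_\cD=1$, this hypothesis has $u_\cD(h)\ge1-10\omega_2\ln(10K)>0$, so it is $\eps$-optimal.

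\begin{claim}\label{claim:decisive}
The numbers $G_{a,\pi}$ and $G_{a,\pi,h}$ can be fixed so that every distribution has a decisive index.
\end{claim}

\begin{proof}
Let $\sigma\in\cN_j$, and let $u$ be of the form $u_{\cD'}$. Say that $a$ \emph{succeeds} at $(\sigma,u)$ if both contests in layer $j$, run with $b=\sigma$ and this $u$, are won by $1$. Otherwise $a$ \emph{fails}.

Suppose the $G_{a,\pi}$ are $M$-noises and the $G_{a,\pi,h}$ are $K$-noises, all independent. In the first contest, every contender is within $10\omega_1(1+\ln(10M))\le1/4$ of $\sigma$. There are at most $M$ contenders by Claim~\ref{claim:local}~(a). In the second, every contender has $u(h)\ge1/2$, so there are at most $K$. By Lemma~\ref{lem:noise}, $a$ fails with probability at most $15/16$. For fixed $(\sigma,u)$, these events are independent for different $a$. They involve only variables whose state $\pi\in\cN_j$ is within $1/4$ of $\sigma$.

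A \emph{history} ending at $\sigma_m$ is a sequence
\[
(u;\ \sigma_1,J_1;\ \dots;\ \sigma_m,J_m),\qquad m\ge1,
\]
where $u\in\cU(\sigma_1)$, each $\sigma_i$ with $i<m$ is a predecessor of $\sigma_{i+1}$, and each $J_i\subseteq[k]$ is a nonempty interval of integers. Its \emph{weight} is $(16/15)^{|J_1|+\dots+|J_m|}$ if, for every $i$, all $a\in J_i$ fail at $(\sigma_i,u)$. Otherwise its weight is $0$. Let $W(\sigma)$ be the total weight of the histories ending at $\sigma$. For $\sigma\in\cN_j$, this depends only on the variables of layers $j,\dots,r$.

Put $\Lambda=4Mk^2(1+rM^2)$. We fix the variables of the layers $j=r,r-1,\dots,0$ in turn so that
\begin{equation}\label{eq:weight}
W(\sigma)\le U\Lambda^{r-j+1}\qquad\text{for all }\sigma\in\cN_j .
\end{equation}
Assume that the layers above $j$ have been fixed, and draw the variables of layer $j$ at random as above. A history ending at $\sigma\in\cN_j$ is obtained by appending a pair $(\sigma,J)$ either to a vector $u\in\cU(\sigma)$ or to a history ending at a predecessor. There are at most $k^2$ choices of $J$. Each multiplies the previous weight, taken to be $1$ for a vector, by a factor of expectation at most $1$. Therefore
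\[
\Ex[W(\sigma)]\le k^2\big(U+rM^2\,U\Lambda^{r-j}\big)\le\frac{U\Lambda^{r-j+1}}{4M} .
\]
By Markov's inequality, \eqref{eq:weight} is violated at $\sigma$ with probability at most $1/(4M)$. Two such events share a random variable only if their states are within distance $1/2$. By Claim~\ref{claim:local}~(a) and Lemma~\ref{lem:LLL}, some outcome avoids all of them. This establishes~\eqref{eq:weight}.

Now suppose that $\cD$ has no decisive index. Let $j_1>\dots>j_m$ be the layers that contain one of the intervals $I_a$, and let $J_i=\set{a:I_a\subseteq E_{j_i}(\cD)}$. Choose $\sigma_i\in\cN_{j_i}$ within $\omega_1$ of $b_{j_i}(\cD)$, and choose $u\in\cU(\sigma_1)$ within $\omega_2$ of $u_\cD$. These choices form a history.

Replacing $(\sigma_i,u)$ by $(b_{j_i}(\cD),u_\cD)$ changes each value in the contests by at most $1/10$. An index $a\in J_i$ that succeeded at $(\sigma_i,u)$ would thus be decisive for $\cD$. So all these indices fail, and the history has weight at least $(16/15)^{k-r}$. By~\eqref{eq:weight},
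\[
(k-r)\ln\tfrac{16}{15}\le\ln U+(r+1)\ln\Lambda=O(n^2\lambda^7+n\ln k).
\]
This is false when $C$ is large enough.
\end{proof}

Call two distributions \emph{$\xi$-close} if the losses that they assign to each $h\in\Gamma$, and the masses that their marginals assign to each set $h\sd f$ with $h,f\in\Gamma$, differ by at most $\xi$.

\begin{claim}\label{claim:agree}
There is $\xi\in(0,\eps]$, depending only on $d$ and $\eps$, such that an index that is decisive for two $\xi$-close distributions chooses the same hypothesis for both.
\end{claim}

\begin{proof}
Let $a$ be decisive for $\xi$-close $\cD$ and $\cD'$. Write $I_a=[t_0,t_1]$, let $\bar t$ be its midpoint, and assume $\xi\le|I_a|/2=\gamma/(8k)$. The isolations under the two marginals differ by at most $\xi$, so
\[
T_{t_1}(\cD')\subseteq T_{\bar t}(\cD)\subseteq T_{t_0}(\cD').
\]
By~\eqref{eq:rank}, $I_a$ lies in the same layer $j$ for both distributions.

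If $t\ge\gamma/4$ and $T_t(\cD)\ne T_t(\cD')$, then $t$ lies between the two isolations of some hypothesis in $T_{\gamma/4}(\cD)\cup T_{\gamma/4}(\cD')$. Such $t$ form a set of measure at most $2K\xi$. Both layers have length at least $|I_a|$, so $\norm{w_j(\cD)-w_j(\cD')}\le4K\xi/|I_a|$. We also have $\norm{u_\cD-u_{\cD'}}\le4\xi/\gamma$.

By Proposition~\ref{prop:smoothing}~(b), a small enough $\xi$ gives $\norm{b_j(\cD)-b_j(\cD')}\le\omega_1$ and $\norm{u_\cD-u_{\cD'}}\le\omega_2$. Each value in the contests then changes by at most $1/10$. As the contests are won by $1/2$, the winners do not change.
\end{proof}

\paragraph{The learner.}
The rule applies the selector to the empirical distribution. Given $\cD$, list the outputs of the selector on all distributions that are $\xi/2$-close to $\cD$. By Claim~\ref{claim:agree}, each index contributes at most one hypothesis, so the list has size at most $k$. Its members are $2\eps$-optimal for $\cD$. By uniform convergence, the output is in the list with probability at least $1-\delta$, for a sample size $N=N(d,\eps,\delta)$ that does not depend on $|X|$.

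\paragraph{Infinite domains.}
Write $X$ as an increasing union of finite sets $X_i$. Let $\cA_i$ be the deterministic rule just constructed for the restriction of $\cH$ to $X_i$. All these rules have the same $N$ and $k$. There are countably many pairs $(S,x)$ of a sample of size $N$ and a point. By a diagonal argument, we may pass to a subsequence along which every $\cA_i(S)(x)$ is eventually constant. Let $\cA(S)(x)$ be its limit.

Suppose $\cD$ has finite support, so that only finitely many samples can occur. For each large $i$, there are at most $k$ disjoint sets of these samples, of total probability at least $1-\delta$, on each of which $\cA_i$ is constant and $2\eps$-optimal. The same sets occur for infinitely many $i$. Hence $\cA$ is also constant and $2\eps$-optimal on each of them.

Any $\cD$ is within total variation distance $\min\set{\eps,\delta/N}$ of a finitely supported distribution. The list of the latter is $4\eps$-optimal for $\cD$ and contains the output with probability at least $1-2\delta$. Rescaling $\eps$ and $\delta$ completes the proof.
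\end{proof}

\section{Theorems~\ref{thm:main}~(ii) and~\ref{thm:infinite}: Lower bounds on the list size}

Both lower bounds come from a linear space of signed measures on which the class has large discrepancy. The passage from a learner to a cover of a sphere follows~\cite{CCMY24}.

\begin{lemma}\label{lem:sphere}
Let $Y\subseteq X$ be finite, and write $\ip bh=\sum_{x\in Y}b(x)h(x)$. Suppose that $V\subseteq\R^Y$ is a subspace of dimension $s\ge2$ and that
\[
\max_{h\in\cH}\ip bh-\min_{h\in\cH}\ip bh>2\eps\norm b_1\qquad\text{for every nonzero }b\in V .
\]
Then $L_\cH(\eps)\ge(s+2)/2$.
\end{lemma}

\begin{proof}
For $b$ on the sphere $\set{b\in V:\norm b_1=1}$, let $\cD_b$ give mass $b(x)_+$ to $(x,1)$ and mass $(-b(x))_+$ to $(x,0)$. Then $\cL_{\cD_b}(f)=\norm{b_+}_1-\ip bf$.

Take a learner with list size $L$, confidence parameter $\delta=1/(3L)$, and sample size $N$. For $f\in\set{0,1}^Y$, let
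\[
O_f=\Big\{b:\Pr_{\bm S\sim\cD_b^N}\big[\bm\cA(\bm S)|_Y=f\big]>\delta\Big\}.
\]
These sets are open. They cover the sphere because $(1-\delta)/L>\delta$. If $b\in O_f$, then $f$ is the restriction of a member of the list for $\cD_b$. Consequently, $b$ lies in at most $L$ of the sets, and $\ip bf\ge\max_{h\in\cH}\ip bh-\eps$. If also $-b\in O_f$, then $\ip bf\le\min_{h\in\cH}\ip bh+\eps$, contrary to the assumption. Theorem~\ref{thm:BU}, in dimension $s-1$, gives the bound.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}~(ii)]
Let $\F$ be the algebraic closure of $\F_2$, which is countable, and let $X=\F^d$. For $a\in\F^d$, let $h_a(x)=1$ exactly when $a\cdot x=1$. Put $\cH_d=\set{h_a:a\in\F^d}$.

The standard basis is shattered, so $\VCdim(\cH_d)\ge d$. Consider the online learner that maintains the affine space of all $a$ consistent with the positive examples so far, and predicts $1$ only if all of them do. It errs only on positive examples, and each error lowers the dimension of the space. Hence $\ldim(\cH_d)\le d$, and both dimensions equal $d$.

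Let $q\ge4$ be a power of two, and let $Y=\F_q^d\setminus\set0\subseteq X$. Let $V$ consist of the vectors $b\in\R^Y$ that sum to zero on every line through the origin. Then
\[
\dim V=\frac{q-2}{q-1}(q^d-1)\ge\frac{q^d}2 .
\]
Choose $\bm a\in\F_q^d$ uniformly. For $x,y\in Y$, the probability that $h_{\bm a}(x)=h_{\bm a}(y)=1$ is $1/q$ if $x=y$. It is $0$ if $x$ and $y$ are distinct and proportional, and $1/q^2$ if they are linearly independent. For $b\in V$, the sum of $b(x)b(y)$ over linearly independent pairs vanishes, since it factors over pairs of distinct lines. Therefore
\[
\Ex\big[\ip b{h_{\bm a}}^2\big]=\frac{\norm b_2^2}q\ge\frac{\norm b_1^2}{q^{d+1}} .
\]
Since $h_0=0$ belongs to the class, Lemma~\ref{lem:sphere} applies whenever $q^{-(d+1)/2}>2\eps$.

For small $\eps$, take the largest such power of two. It satisfies $q\ge4$ and $2q\ge(2\eps)^{-2/(d+1)}$, so
\[
L_{\cH_d}(\eps)\ge\frac{q^d}4\ge2^{-d-2}(2\eps)^{-2d/(d+1)} .
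\]
The remaining values of $\eps$ are covered by decreasing $c_d$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:infinite}]
We may assume $\eps<1/4$. Start with $\cC_0=\cH$. Given an infinite class $\cC_{i-1}$, choose a point $x_i$ that splits it into two nonempty parts. Let $\cC_i$ be an infinite part, and choose $h_i$ from the other part. Exchanging the two labels at a point does not affect the list size, so we may assume that $h_i(x_i)=1$ and $h_j(x_i)=0$ for all $j>i$. By Ramsey's theorem, after passing to a subsequence, $h_j(x_i)$ has one fixed value $e$ for all $j<i$.

Let $s=\lceil1/(2\eps)\rceil-1\ge2$ and $Y=\set{x_1,\dots,x_s}$. For $b\in\R^Y$ and $j\in[s]$, the entry $b(x_j)$ equals $\ip b{h_j-h_{s+1}}$ if $e=0$, and $\ip b{h_j-h_{j+1}}$ if $e=1$. Every nonzero $b$ has an entry of absolute value at least $\norm b_1/s>2\eps\norm b_1$. Lemma~\ref{lem:sphere} with $V=\R^Y$ gives $L_\cH(\eps)\ge(s+2)/2\ge1/(4\eps)$.
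\end{proof}

\end{document}
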